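# Number of Models and $L_2$-penalty in Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ridge-Mallows model averaging (RMMA) replaces the simplex constraint on the model weights by an $L_2$-penalty. Its existing theory needs the candidate fits to be linearly independent, although the method is meant for highly correlated models. We ask how many models RMMA can combine before it becomes much worse than the largest model alone. For $M$ subsets of $K$ covariates, $n$ observations and penalty $\lambda$, we show that its worst-case risk has exact order $K+\min(\lambda,n)+M\min(M^2,K^2,n)/\lambda$, unless $M$ is exponentially large. This gives a necessary and sufficient condition for consistency, with no eigenvalue assumption. It also shows that, for $K\le n^{3/4}$, RMMA stays within a constant factor of least squares if and only if $M=O(K^{2/3})$. No data-driven choice of $\lambda$ moves this threshold, but a closed-form correction of the model dimensions overcomes it. For random subspace candidates we obtain the exact limiting loss. It has a double descent in the number of models, and with a negligible penalty it exceeds that of least squares exactly when $K/3<M<3K$.

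## 1. Introduction

An analyst with several plausible regression models can keep one of them or combine their fits. Mallows model averaging (MMA), due to Hansen (2007), combines them by minimizing an unbiased risk estimate over the simplex. The main guarantees for general candidates are: 1) asymptotic optimality (Wan et al., 2010; Zhang, 2021); 2) finite-sample oracle inequalities (Bellec, 2018; Peng, 2025); 3) an excess risk of at most order $M/n$, and minimax optimality over the simplex (Peng, 2026).

Less is known when the weights are unrestricted. Breiman (1996) tried a ridge penalty on stacking weights and preferred a nonnegativity constraint on empirical grounds. Peng (2026) obtains the rate $M/n$ for a truncated Mallows rule, under a lower bound on the minimum stable rank of the collection. Zhu and Zou (2024) add an $L_2$-penalty to the Mallows criterion and study the resulting method, RMMA, through stability. The first arXiv version of their paper proves consistency at the rate $n^{-1/2}K^{7/2}M^{7/2}$ and searches for the penalty in $[0,M\log n]$.

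That proof assumes that the normalized Gram matrix of the $M$ fitted vectors has its smallest eigenvalue bounded below. The assumption forces $M\le K$, and under it the penalty plays no part in the argument. Yet their experiments combine 64 models on 12 covariates and 100 models on 29 covariates. We therefore ask what the penalty achieves when the assumption is removed. Since the largest model is a candidate, a minimal requirement is that averaging should not be much worse than using that model alone. For how many models does RMMA meet this requirement?

For arbitrary subset candidates, we determine the worst-case risk up to constants for every value of the penalty. The answer to the question is about $K^{2/3}$ models, even for well-conditioned designs and even if an oracle tunes the penalty. We then correct the model dimensions in the Mallows term, which lowers the remainder from $M^{3/2}$ to $M$ with no eigenvalue or stable rank condition.

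For random subspace candidates, we find a double descent in $M/K$. Its variance factor is the familiar one from ridgeless regression (Belkin et al., 2020; Hastie et al., 2022). In earlier work on averaging (Ando and Komaki, 2023; Chen et al., 2026), the peak comes from candidates that nearly interpolate the data. Here it comes from estimating the weights, and it occurs however large $n$ is.

Section 2 fixes the notation and the criteria of performance. Section 3 gives the worst-case theory and the correction. Section 4 treats random subspaces, and Section 5 concludes. All proofs are in the Appendix.

## 2. Consistency and Safety for Model Averaging

### 2.1. Model Averaging

We observe $y=\mu+e\in\mathbb R^n$. The errors are independent, with mean zero and a known common variance, which we scale to one. The design $X$ is a fixed $n\times K$ matrix of rank $K$. The candidates are $M$ distinct subsets of its columns, and the last one contains all the columns.

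Let $P_m$ be the projection matrix of the $m$-th model and $k_m$ its dimension. Put
$$P=P_M,\qquad z=Py,\qquad \Omega=(P_1y,\dots,P_My),\qquad \kappa=(k_1,\dots,k_M)'.$$
The loss of a weight vector $w\in\mathbb R^M$ is
$$L(w)=\|\Omega w-P\mu\|^2.$$
It differs from $\|\Omega w-\mu\|^2$ by a constant, so no model needs to be correct.

We write $\iota_j$ for coordinate vectors and $a\wedge b$ for $\min(a,b)$. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

### 2.2. Related Concepts

Let $\mathcal P(n,K,M)$ be the class of all such problems with at most $M$ candidates, $\|\mu\|^2\le n$ and Gaussian errors. The *worst-case risk* of a weight rule $\hat w$ is the supremum of $EL(\hat w)$ over this class. The largest model has risk $EL(\iota_M)=K$.

**Definition 1 (Safety).** A weight rule is safe if its worst-case risk is $O(K)$.

The next definition is a uniform, fixed-design form of the consistency of Zhu and Zou (2024).

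**Definition 2 (Uniform Consistency).** A weight rule is uniformly consistent if
$$\sup_{\mathcal P(n,K,M)}\ n^{-1}E\Big[L(\hat w)-\inf_{w\in\mathbb R^M}L(w)\Big]\to0.$$

### 2.3. Relationship between the Concepts

We have $0\le E\inf_wL(w)\le K$. So, when $K=o(n)$, uniform consistency means that the worst-case risk is $o(n)$, and safety implies it.

Put $g=z-\Omega\hat w$. Then
$$L(\hat w)=\|Pe-g\|^2,\qquad \|y-\Omega\hat w\|^2-\inf_w\|y-\Omega w\|^2=\|g\|^2 .$$
Thus, when $K=o(n)$, uniform consistency is equivalent to asymptotic empirical risk minimization, uniformly over the class.

For MMA on the simplex, comparing the criterion at $\hat w$ and at $\iota_M$ gives $\|g\|^2\le2K$. Hence MMA is safe for every $M$.

## 3. $L_2$-penalty Model Averaging

### 3.1. Weight Selection Criterion

For $\lambda>0$, RMMA uses
$$\hat w_\lambda=\arg\min_{w\in\mathbb R^M}\big\{\|y-\Omega w\|^2+2\kappa'w+\lambda\|w\|^2\big\}.$$
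We put $G=\Omega'\Omega$, $H=(G+\lambda I)^{-1}$ and $\Pi=\Omega H\Omega'$. By Lemma 1,
$$g_\lambda:=z-\Omega\hat w_\lambda=(\Omega\Omega'+\lambda I)^{-1}\Omega(\kappa+\lambda\iota_M).\tag{1}$$
So RMMA subtracts from least squares the coefficient vector of a ridge regression of the *model dimensions* on the *fitted vectors*, with the last dimension raised by $\lambda$. This regression has $M$ observations and $K$ unknowns.

### 3.2. Risk and Consistency

Let $s=\min(M,K,\sqrt n)$. The upper and lower bounds use one assumption each.

**Assumption 1.** $\max_iEe_i^8\le\nu<\infty$.

**Assumption 2.** $M\ge2$ and $s\ge C_0\log M$, where $C_0$ is a sufficiently large absolute constant.

Assumption 2 only excludes very small problems and exponentially long lists of models. Neither assumption restricts the design or the dependence among the fits.

**Theorem 3.1.** *Under Assumption 1, for every design, candidate list, mean vector and $\lambda>0$,*
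$$EL(\hat w_\lambda)\le E\inf_{w\in\mathbb R^M}\big\{L(w)+\lambda\|w\|^2\big\}+C_\nu\Big\{M\wedge K+\frac M\lambda\min\big(M^2,\,K^2,\,K+\|P\mu\|^2\big)\Big\},$$
*where $C_\nu$ depends only on $\nu$.*

If the candidates were fitted on an independent sample, the remainder would be $M\wedge K$. The next theorem shows that the additional term is real.

**Theorem 3.2.** *Under Assumption 2, for every $\lambda>0$,*
$$\sup_{\mathcal P(n,K,M)}EL(\hat w_\lambda)\asymp K+\lambda\wedge n+\frac{Ms^2}{\lambda}.$$

The last term arises as follows. Suppose that large and small models differ by about $s$ parameters, and that the regression in (1) can explain this difference only through a faint direction $\zeta$. Its coefficient in that direction then has size $s/\|\zeta\|$, unless $\lambda$ exceeds the order $M\|\zeta\|^2$. At the boundary the squared error is $Ms^2/\lambda$.

When $s\sqrt M\le n$, the bound is minimized by $\lambda\asymp s\sqrt M$. For $M\le K\le\sqrt n$ this is $M^{3/2}$, which lies outside $[0,M\log n]$ once $M$ is much larger than $\log^2n$.

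Formula (1) also improves the rate in the random design of Zhu and Zou (2024). It gives $\|g_\lambda\|\le(K\sqrt M+\lambda)/(2\sqrt\lambda)$ for every sample, so $\|g_\lambda\|^2\le K\sqrt M$ at $\lambda=K\sqrt M$. Suppose that $E(x_ix_i')\preceq AX'X/n$ for a constant $A$, as their first two assumptions imply. By the triangle inequality, the excess prediction error of RMMA over the best linear predictor is then at most twice that of the largest model plus $2AK\sqrt M/n$.

### 3.3. Weighting Based on a Tuned Penalty

One might hope that cross validation avoids the bad cases. The next theorem rules this out, both for selecting a penalty and for averaging over a range of penalties.

**Theorem 3.3.** *Let Assumption 2 hold.*

*1) If $s\sqrt M\ge C_0K$, there is a problem in $\mathcal P(n,K,M)$ for which, with probability at least $1/4$,*
$$\inf_{\lambda>0}L(\hat w_\lambda)\ge c\min(s\sqrt M,\,n).$$

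*2) If $\Lambda>0$ and $Ms^2/\Lambda\ge C_0\max(K,\Lambda)$, there is a problem in $\mathcal P(n,K,M)$ for which, with probability at least $1/4$, every convex combination $w$ of $\{\hat w_\lambda:0<\lambda\le\Lambda\}$ satisfies $L(w)\ge cMs^2/\Lambda$.*

When $M\le K\le\sqrt n$, the design in part 1 is well behaved. Each column is orthogonal to all but at most one of the others, and $X'X$ has condition number below 14.

Part 2 with $\Lambda=M\log n$ covers the cross-validated weighting algorithm of Zhu and Zou (2024), if the fit at $\lambda=0$ is read as a limit. For $M=K$ between $C_0\log^2n$ and $\sqrt n$, its worst-case risk is at least $cK^2/\log n$, while that of least squares is $K$.

The answer to our question follows from Theorems 3.1–3.3.

**Theorem 3.4.** *Let $K$ and $M$ depend on $n$, with $K\to\infty$.*

*1) If $K\le n^{3/4}$, then RMMA is safe for some choice of $\lambda$, deterministic or data-driven, if and only if $M=O(K^{2/3})$.*

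*2) If $K=o(n)$ and Assumption 2 holds, then RMMA with a deterministic $\lambda_n$ is uniformly consistent if and only if $Ms^2/n=o(\lambda_n)$ and $\lambda_n=o(n)$.*

### 3.4. A Corrected Criterion

The term $2\kappa'w$ removes the optimism of a fixed weight vector. Minimizing such a criterion changes the optimism (Tibshirani and Rosset, 2019). We adjust for this by counting only the dimensions that the averaging step has not already fitted. For a fixed center $w^0\in\mathbb R^M$, put
$$\tilde k_m=\operatorname{tr}[(I-\Pi)P_m],\qquad \tilde w=\arg\min_w\big\{\|y-\Omega w\|^2+2\tilde\kappa'w+\lambda\|w-w^0\|^2\big\},$$
where $\tilde\kappa=(\tilde k_1,\dots,\tilde k_M)'$. The solution is explicit: $\tilde w=H(\Omega'y-\tilde\kappa+\lambda w^0)$.

**Theorem 3.5.** *Let the errors be Gaussian. For every design, candidate list, mean vector and $\lambda>0$,*
$$EL(\tilde w)\le E\inf_{w\in\mathbb R^M}\big\{L(w)+\lambda\|w-w^0\|^2\big\}+5E\operatorname{tr}\Pi+\frac{8M(M\wedge K)}\lambda.$$
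*If $w^0=\iota_M$, then also*
$$EL(\tilde w)\le K\big(1+\sqrt{M/\lambda}+4M/\lambda\big).$$

Note that $\operatorname{tr}\Pi\le M\wedge K$. With $w^0=0$ and $\lambda=M$, the corrected rule is therefore within $14M$ of the best weight vector in the Euclidean unit ball. By Theorem 3.3, RMMA can lose the order $M^{3/2}$ against this benchmark however it is tuned.

With $w^0=\iota_M$ and $\lambda=M\log n$, the risk is at most $(1+o(1))K$ for any number of models. Moving the center without correcting $\kappa$ does not achieve this, as we note after Lemma 4.

## 4. Random Subspace Study

We now compute the exact limiting loss for generic candidates. Let $P_1,\dots,P_{M-1}$ project onto independent, uniformly distributed $k$-dimensional subspaces of the column space of $X$, and keep $P_M=P$. The errors are Gaussian and independent of the subspaces.

**Theorem 4.1.** *Let $K\to\infty$ with $k/K\to p\in(0,1)$, $M/K\to\psi\in(0,\infty)\setminus\{1\}$ and $\|P\mu\|^2/K\to\rho\in[0,\infty)$. The following limits hold in probability.*

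*1) If $\lambda=o(K)$, then*
$$\frac{L(\hat w_\lambda)}K\to\frac{\rho}{1+\rho}+\frac{2}{1+\rho}\cdot\frac{1\wedge\psi}{|1-\psi|}.$$

*2) If $\lambda/K\to\infty$ and $\lambda=o(K^2)$, then $L(\hat w_\lambda)/K\to\rho/(1+\rho)$.*

Least squares has limit 1. Three conclusions follow: 1) with a negligible penalty, averaging is worse than least squares exactly when $1/3<\psi<3$, whatever the signal strength and model size; 2) beyond $M=K$, adding linearly dependent candidates lowers the loss; 3) if $\log n=o(K)$, the penalty $M\log n$ removes the peak and gives the limiting loss of the James–Stein estimator. So the search range of Zhu and Zou (2024) is wide enough for these candidates, although it is too narrow in the worst case.

## 5. Concluding Remarks

We have found the worst-case risk of RMMA without any eigenvalue condition. The $L_2$-penalty keeps the method within a constant factor of least squares up to about $K^{2/3}$ models, and tuning cannot extend this range. Correcting the model dimensions and centering the penalty at the largest model gives a rule that is safe for any number of models.

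The results have limits. The variance is known and constant, and the lower bounds are for fixed designs. Theorem 3.5 uses Gaussian errors, and our oracle inequalities charge a weight vector for its norm. It would be useful to remove the Gaussian assumption and to extend Theorem 4.1 to random subsets of correlated covariates.

## Appendix A. Lemmas and Proofs

Lemmas 1–3 use only that the $P_m$ are orthogonal projections onto subspaces of the range of $P_M$.

**Lemma 1.** *Formula (1) holds, and the weight of the largest model is $(g_\lambda'z-K)/\lambda$. With $J_0(g)=\sum_{m<M}(k_m-g'P_my)^2$, the vector $g_\lambda$ minimizes both*
$$J_1(g)=J_0(g)+(K+\lambda-g'z)^2+\lambda\|g\|^2,\qquad J_2(g)=J_0(g)+(K-g'z)^2+\lambda\|g-z\|^2.$$

**Proof.** The first-order condition is $\lambda\hat w_\lambda=\Omega'g_\lambda-\kappa$, and its last coordinate gives the weight. Multiplying it by $\Omega$ gives $(\Omega\Omega'+\lambda I)g_\lambda=\Omega\kappa+\lambda z$. Since $z=\Omega\iota_M$, this is (1). It is also the normal equation of both $J_1$ and $J_2$. ∎

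The next lemma measures a matrix $A$ by $E\|Ay\|^2$, as in Bellec (2018); Peng (2026) uses a related localization. We use the inequality of Whittle (1960): under Assumption 1, for any vector $b$ and matrix $B$,
$$E(b'e+e'Be-\operatorname{tr}B)^4\le C_\nu(\|b\|^2+\|B\|_F^2)^2.\tag{2}$$

**Lemma 2.** *Let $\Gamma=EG$ and $\delta=\Omega'e-\kappa$. Under Assumption 1, there are a random variable $U$ and a random matrix $\Delta$ such that*
$$\delta\delta'\preceq U^2\Gamma,\qquad\Gamma\preceq2G+\Delta'\Delta,\qquad EU^4\le C_\nu M^2,\qquad E\|\Delta\|_F^4\le C_\nu M^4.$$
*For Gaussian errors, $E\|\Delta\|_F^2\le4M^2$.*

**Proof.** Let $B_1,\dots,B_d$, with $d\le M$, be an orthonormal basis of the span of the $P_m$ for the inner product $\langle A,B\rangle=\mu'AB\mu+\operatorname{tr}(AB)$. Define
$$U^2=\sum_j(e'B_jy-\operatorname{tr}B_j)^2,\qquad\Delta_{jm}=2\mu'B_jP_me+e'B_jP_me-\operatorname{tr}(B_jP_m).$$
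For $v\in\mathbb R^M$, write $A=\sum_mv_mP_m=\sum_ja_jB_j$. Then $v'\Gamma v=\|a\|^2$ and $|\delta'v|\le U\|a\|$. Also,
$$v'Gv-\|a\|^2=2\mu'A^2e+e'A^2e-\operatorname{tr}A^2=a'\Delta v\ge-\tfrac12\|a\|^2-\tfrac12\|\Delta v\|^2.$$
This proves the two matrix inequalities.

We have $\|B_j\mu\|^2+\|B_j\|_F^2=1$ and $\|P_m\|\le1$. By (2), each $e'B_jy-\operatorname{tr}B_j$ and each $\Delta_{jm}$ has fourth moment at most $C_\nu$. Minkowski's inequality gives the two moment bounds. For Gaussian errors, $E\Delta_{jm}^2\le4\|B_j\mu\|^2+2\|B_j\|_F^2\le4$. ∎

We next use the second-order Stein inequality (Stein, 1981; Bellec and Zhang, 2021). If $e\sim N(0,I_n)$ and $F:\mathbb R^n\to\mathbb R^n$ is smooth with bounded first derivatives, then
$$E(e'F-\operatorname{div}F)^2\le E\|F\|^2+E\|\nabla F\|_F^2.\tag{3}$$
Write $\partial_i=\partial/\partial y_i$ and $T=(\operatorname{tr}P_mP_l)_{m,l}$.

**Lemma 3.** *Let the errors be Gaussian and $\tilde\delta=\Omega'e-\tilde\kappa$. Then*
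$$E\tilde\delta'H\tilde\delta\le E\operatorname{tr}\Pi+2E\operatorname{tr}(HT).$$
*Moreover, $\sum_i(\partial_i\Pi)\iota_i=\Omega H\tilde\kappa+r$, where $Pr=r$ and $\|r\|^2\le MK/(4\lambda)$.*

**Proof.** Let $\bar\Omega=(\Omega',\sqrt\lambda I)'$. Then $\bar\Pi=\bar\Omega H\bar\Omega'$ is an orthogonal projection on $\mathbb R^{n+M}$ with upper left block $\Pi$. Put $\Omega_i=\partial_i\Omega=(P_1\iota_i,\dots,P_M\iota_i)$, so that $\sum_i\Omega_i'\Omega_i=T$. Differentiation gives
$$\partial_i\bar\Pi=S_i+S_i',\qquad S_i=(I-\bar\Pi)(\partial_i\bar\Omega)H\bar\Omega'.$$
Since $S_i^2=0$, we have $\sum_i\|\partial_i\bar\Pi\|_F^2=2\sum_i\|S_i\|_F^2\le2\operatorname{tr}(HT)$, which is bounded.

Let $V=\sum_{i\le n}(e_i\bar\Pi-\partial_i\bar\Pi)\iota_i$. Apply (3) to the first $n$ entries of each row of $\bar\Pi$ and sum over the rows. This gives
$$E\|V\|^2\le E\operatorname{tr}\Pi+2E\operatorname{tr}(HT).$$
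Now $\bar\Pi\,\partial_i\bar\Pi=S_i'$ and $\sum_i\Omega_i'(I-\Pi)\iota_i=\tilde\kappa$. Hence $\bar\Pi V=\bar\Omega H\tilde\delta$, whose squared norm is $\tilde\delta'H\tilde\delta$. The first claim follows.

Taking upper left blocks gives the second identity, with $r=(I-\Pi)\sum_mP_m\Omega H\iota_m$. Thus $\|r\|^2\le M\|\Omega H\|_F^2$. The matrix $\Omega H$ has rank at most $K$ and singular values at most $1/(2\sqrt\lambda)$, which gives the bound. ∎

**The problem used for the lower bounds.** Let Assumption 2 hold. Put $q=\lfloor s/8\rfloor$, and let $N=2^\ell$ be the largest power of two not exceeding $M/4$. By taking $C_0$ large, we may assume that $q$ exceeds any given absolute constant and that $\ell\le q$. We also have $q<N$ and $Nq^2\asymp Ms^2$.

We use the standard construction of pairwise independent bits. Choose distinct nonzero $a_1,\dots,a_q\in\mathbb F_2^\ell$ that include a basis, and let $\mathcal C\subset\{0,1\}^q$ consist of the $N$ distinct vectors $(\langle a,a_j\rangle)_{j\le q}$, $a\in\mathbb F_2^\ell$. For real $t_0,\dots,t_q$, pairwise independence gives
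$$\frac1N\sum_{\chi\in\mathcal C}\Big(t_0+\sum_j\chi_jt_j\Big)^2=\Big(t_0+\frac12\sum_jt_j\Big)^2+\frac14\sum_jt_j^2.\tag{4}$$
Here and in Lemma 4, sums over $j$ run from 1 to $q$.

Fix parameters $R\ge K$ and $\theta>0$ with $K/4\le\theta^2\le n/4$. Put
$$\theta_0=\max(4,\,2q/\sqrt R)\le q,\qquad\varepsilon=q/(\theta_0\sqrt R)\le1/2.$$
Take orthonormal vectors $u_0,v_0,\dots,u_q,v_q,f_1,\dots,f_{K-2q-2}$. The $K$ columns of $X$ are all the $u_j$, all the $f_l$, and
$$x_0=\sqrt{1-\varepsilon^2}\,u_0+\varepsilon v_0,\qquad x_j=(u_j+v_j)/\sqrt2\quad(1\le j\le q).$$
The mean is $\mu=\theta_0u_0+\sqrt q\sum_ju_j+\theta f_1$, so that $\|\mu\|^2\le2q^2+n/4\le n$.

Write $\alpha_j=u_j'y$, $\beta_j=x_j'y$ and $\eta_j=v_j'y$. Besides the largest model, we take three models for each $\chi\in\mathcal C$, where $|\chi|=\sum_j\chi_j$.

| Type | Columns | Dimension | Fitted vector |
|---|---|---|---|
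| 1 | $u_0$, and $u_j$ for $\chi_j=1$ | $1+\lvert\chi\rvert$ | $\alpha_0u_0+\sum_j\chi_j\alpha_ju_j$ |
| 2 | $x_j$ for $\chi_j=1$ | $\lvert\chi\rvert$ | $\sum_j\chi_j\beta_jx_j$ |
| 3 | $x_0$, and $u_j,x_j$ for $\chi_j=1$ | $1+2\lvert\chi\rvert$ | $\beta_0x_0+\sum_j\chi_j(\alpha_ju_j+\eta_jv_j)$ |

These $3N+1\le M$ models are distinct. The empty model of type 2 contributes nothing to $J_0$ and may be deleted.

Let $\mathcal E$ be the event on which $|u_0'e|,|v_0'e|,|f_1'e|\le1$ and
$$\max_{1\le j\le q}\max(|u_j'e|,|v_j'e|)\le\sqrt q/4,\qquad\sum_j\eta_j^2\le2q,\qquad\|Pe\|^2\le2K.$$
The first three conditions hold together with probability above $0.31$. The others have probability tending to one as $q\to\infty$. So $\mathcal E$ has probability at least $1/4$. On $\mathcal E$,
$$\alpha_j,\beta_j\ge\sqrt q/3\ \ (j\ge1),\qquad\beta_0\ge\theta_0/2,\qquad\alpha_0^2+\eta_0^2\le4\theta_0^2,\qquad\theta/2\le f_1'y\le2\theta.\tag{5}$$

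**Lemma 4.** *Let $\zeta=\beta_0x_0-\alpha_0u_0$. There are absolute constants $c_1,c_2>0$ such that the following hold on $\mathcal E$, simultaneously for all $\lambda>0$.*

*(a) If $\lambda(R+\lambda\wedge n)\le c_1Nq^2$, then $\zeta'(\mu-\Omega\hat w_\lambda)/\|\zeta\|\ge\sqrt R/16$.*

*(b) If $\lambda\ge\max(R,\sqrt{Nq})$ and $\theta_0+\theta\le c_2\sqrt\lambda$, then $L(\hat w_\lambda)\ge\theta^2/4$.*

**Proof.** We first bound the minima in Lemma 1 with a test vector. Define $\bar g$ in the span of the $u_j$, the $v_j$ and $f_1$ by
$$\bar g'u_j=\frac1{\alpha_j},\quad\bar g'x_j=\frac1{\beta_j}\quad(j\ge1),\qquad\bar g'u_0=0,\qquad\bar g'v_0=\frac q{2\varepsilon\beta_0},\qquad\bar g'z=K.$$
The last equation determines $\bar g'f_1$.

By (5), $|\bar g'v_0|\le\sqrt R$. For $j\ge1$ we have $v_j=\sqrt2x_j-u_j$, so $|\bar g'u_j|$ and $|\bar g'v_j|$ are at most $C/\sqrt q$. The numbers $d_j=\eta_j\bar g'v_j$ therefore satisfy $|d_j|\le C$ and $|\sum_jd_j|\le C\sqrt q$. Since $f_1'y\ge\sqrt K/4$,
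$$|\bar g'f_1|=\frac{|K-q-\sum_jd_j-\eta_0\bar g'v_0|}{f_1'y}\le C\sqrt R.$$
Hence $\|\bar g\|^2\le CR$.

The residuals $k_m-\bar g'P_my$ of the three types are $1$, $0$ and $1-q/2+\sum_j\chi_j(1-d_j)$. By (4), $J_0(\bar g)\le CNq$. As $\|z\|^2\le6n$, Lemma 1 now gives, for $g=g_\lambda$,
$$J_1(g)\le C(Nq+\lambda R+\lambda^2),\qquad J_2(g)\le C(Nq+\lambda R+\lambda n).\tag{6}$$

*(a)* By (6), $J_0(g)\le ND^2$, where
$$D^2=C\{q+\lambda(R+\lambda\wedge n)/N\}\ge q.$$
Applying (4) to types 1 and 2 gives
$$\sum_j(1-\alpha_jg'u_j)^2\le4D^2,\qquad\sum_j(1-\beta_jg'x_j)^2\le4D^2.$$
With (5), this shows that $\sum_j(g'u_j)^2$ and $\sum_j(g'x_j)^2$ are at most $CD^2/q$. The same bound follows for $\sum_j(g'v_j)^2$, and so $|\sum_j\eta_jg'v_j|\le CD$.

The mean residual of each type is at most $D$ in absolute value. Subtracting that of type 1 from that of type 3 gives
$$\Big|\frac q2-g'\zeta-\frac12\sum_j\eta_jg'v_j\Big|\le2D.$$
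Therefore $g'\zeta\ge q/2-CD\ge q/4$, when $c_1$ is small and $q$ is large.

On the plane of $u_0,v_0$, the matrix $x_0x_0'-u_0u_0'$ is $\varepsilon$ times a reflection. So $\|\zeta\|=\varepsilon(\alpha_0^2+\eta_0^2)^{1/2}\le2q/\sqrt R$. The noise in this plane has norm at most $\sqrt2$, and $\mu-\Omega\hat w_\lambda=g-Pe$. Thus
$$\zeta'(\mu-\Omega\hat w_\lambda)/\|\zeta\|\ge\sqrt R/8-\sqrt2\ge\sqrt R/16.$$

*(b)* Now (6) gives $J_1(g)\le C\lambda^2$, so $\|g\|\le C\sqrt\lambda$. Let $\bar\omega$ be the mean fitted vector of type 3. The mean residual of that type is at most $C\lambda/\sqrt N$ in absolute value, so $g'\bar\omega\le1+q+C\lambda/\sqrt N$.

The vector $z-2\bar\omega$ has no component along $u_j$ or $v_j$ for $j\ge1$. In the plane of $u_0,v_0$ it is a reflection of the component of $z$. Hence
$$\|z-2\bar\omega\|\le2\theta_0+\theta+\sqrt{2K}\le4(\theta_0+\theta).$$
Since $K\ge2q+2$, the weight of the largest model satisfies
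$$\frac{g'z-K}\lambda\le\frac C{\sqrt N}+\frac{C(\theta_0+\theta)}{\sqrt\lambda}\le\frac14$$
for small $c_2$. Only this model has a fit with a component along $f_1$. So $f_1'\Omega\hat w_\lambda\le\theta/2$, whereas $f_1'\mu=\theta$. ∎

If the penalty of RMMA is centered at $\iota_M$, then $g$ minimizes $J_0(g)+(K-g'z)^2+\lambda\|g\|^2$. The same test vector bounds $J_0(g)$, so part (a) still holds.

**Proof of Theorem 3.1.** Up to a term free of $w$, the criterion is $L_\lambda(w)-2\delta'w$, where $L_\lambda(w)=L(w)+\lambda\|w\|^2$. Completing the square gives
$$L_\lambda(\hat w_\lambda)=\inf_wL_\lambda(w)+\delta'H\delta.\tag{7}$$
We bound the last term in three ways.

1. By Lemma 2, $\delta\delta'\preceq U^2(2+\|\Delta\|_F^2/\lambda)H^{-1}$. So $\delta'H\delta\le U^2(2+\|\Delta\|_F^2/\lambda)$, and the Cauchy–Schwarz inequality gives $E\delta'H\delta\le C_\nu(M+M^3/\lambda)$.
2. Since $\delta'H\delta\le2e'\Pi e+2\|\kappa\|^2/\lambda$ and $\Pi\preceq P$, we have $E\delta'H\delta\le2K+2MK^2/\lambda$.
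3. Since $\delta'H\delta\le\|\delta\|^2/\lambda$, inequality (2) gives $E\delta'H\delta\le C_\nu M(K+\|P\mu\|^2)/\lambda$.

Use the first, second or third bound according to which term attains the minimum in the theorem. ∎

**Proof of Theorem 3.2.** The upper bound follows from Theorem 3.1, on taking $w=\iota_M$ or $w=0$. We prove the lower bound one term at a time.

For the first term, give $\mu$ independent random signs as coordinates in an orthonormal basis of the column space. Then $\|\mu\|^2=K\le n$, and the Bayes risk is $cK$.

For the second term, we may assume $\lambda\wedge n\ge32K$. Take the largest model as the only candidate, and $\mu=P\mu$ with $\|\mu\|^2=(\lambda\wedge n)/16$. With probability at least $1/2$, $\|Pe\|^2\le2K\le\|\mu\|^2$. Then $\|z\|\le2\|\mu\|$ and
$$|\hat w_\lambda|=\frac{\big|\|z\|^2-K\big|}{\|z\|^2+\lambda}\le\frac14,$$
so the loss is at least $\|\mu\|^2/4$.

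For the third term, put $R=c_1Nq^2/(2\lambda)\asymp Ms^2/\lambda$. If $R\le\max(K,\lambda\wedge n)$, the first two terms suffice. Otherwise Lemma 4(a), with $\theta=\sqrt n/2$, gives $L(\hat w_\lambda)\ge R/256$ on $\mathcal E$. ∎

**Proof of Theorem 3.3.** For part 1, take
$$R=q\sqrt{c_1N/2}\asymp s\sqrt M,\qquad\theta=\tfrac12\min(c_2\sqrt R,\sqrt n).$$
For large $C_0$, we have $R\ge\max(K,\sqrt{Nq})$ and $\theta^2\ge K/4$. Also $\theta_0\le c_2\sqrt R/2$, because $R$ is large and $q/R\le C/\sqrt N$. Lemma 4(a) applies to every $\lambda\le R$, and Lemma 4(b) to every $\lambda\ge R$. So on $\mathcal E$ the loss is at least $\min(R/256,\theta^2/4)$ for all $\lambda$.

If $s=M$, then $R\le q^2/4$ and $\varepsilon=1/2$. The eigenvalues of $X'X$ then lie in $[1-\sqrt3/2,\,1+\sqrt3/2]$, which gives the stated condition number.

For part 2, take $R=c_1Nq^2/(2\Lambda)\ge\max(K,\Lambda)$ and $\theta=\sqrt n/2$. Lemma 4(a) applies to every $\lambda\le\Lambda$. Its conclusion is a linear inequality in the fitted vector, and $\zeta$ does not depend on $\lambda$. It therefore passes to convex combinations and limits. ∎

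**Proof of Theorem 3.4.** Theorem 3.1 with $\lambda=M^{3/2}$ bounds the risk by $K+CM^{3/2}$. This proves sufficiency in part 1.

Conversely, suppose that $M/K^{2/3}\to\infty$ along a subsequence. The classes increase with $M$, so we may replace $M$ by $M\wedge K$. Since $\sqrt n\ge K^{2/3}$, we eventually have $s\ge K^{2/3}$. Then Assumption 2 holds and $\min(s\sqrt M,n)/K\to\infty$. By part 1 of Theorem 3.3, no choice of $\lambda$ is safe.

Part 2 follows from Theorem 3.2 and Section 2.3. ∎

**Proof of Theorem 3.5.** Identity (7) holds for $\tilde w$, with $\tilde\delta$ and the centered penalty. Since $\operatorname{tr}T\le MK$ and $T\preceq\Gamma$, Lemma 2 gives
$$E\operatorname{tr}(HT)\le\min\{MK/\lambda,\ 2E\operatorname{tr}\Pi+4M^2/\lambda\}.$$
The first claim now follows from Lemma 3.

Let $w^0=\iota_M$. Then $\Omega\tilde w=z-\tilde g$ with $\tilde g=\Omega H\tilde\kappa$, and the penalized infimum equals $\|Pe\|^2-e'\Pi e$. Gaussian integration by parts and Lemma 3 give
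$$Ee'\Pi e=E\operatorname{tr}\Pi+Ee'(\tilde g+r).$$
Put $\tilde R=EL(\tilde w)$. Then
$$\tilde R\le K-Ee'\Pi e+E\operatorname{tr}\Pi+\frac{2MK}\lambda\le K-Ee'\tilde g+\frac K2\sqrt{\frac M\lambda}+\frac{2MK}\lambda.$$
On the other hand, $\tilde R=E\|Pe-\tilde g\|^2\ge K-2Ee'\tilde g$, so $-Ee'\tilde g\le(\tilde R-K)/2$. Substituting and rearranging proves the second claim. ∎

**Proof of Theorem 4.1.** The notation introduced here is local to this proof, and constants may depend on $p,\psi,\rho$. Work in the column space and put $N=M-1$. Given $z$,
$$P_mz=b_mz+\|z\|\sqrt{b_m(1-b_m)}\,Z_m/\|Z_m\|,$$
where the $b_m\sim\mathrm{Beta}(k/2,(K-k)/2)$ and the standard Gaussian vectors $Z_m$ in $z^\perp$ are all independent.

Let $W$ and $Z$ be the $N\times(K-1)$ matrices whose rows are the second terms above and the $Z_m$, respectively. Put $\gamma^2=(1+\rho)p(1-p)$ and $W_0=\gamma Z$. By chi-square concentration, $W=DW_0$ with $D$ diagonal and $\|D-I\|=o_P(1)$.

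The variables $t_m=k-Kb_m$ are independent, with mean zero, variance $2k(K-k)/(K+2)$ and fourth moment $O(K^2)$. Hence, in probability,
$$\|t\|^2/(NK)\to2p(1-p),\qquad\|b\|^2/N\to p^2,\qquad b't=O_P(K).$$

Write $g_\lambda=(K+a)z/\|z\|^2+h$ with $h\perp z$. In these coordinates,
$$J_2=\|t-ab-Wh\|^2+a^2+\lambda(K+a-\|z\|^2)^2/\|z\|^2+\lambda\|h\|^2.$$
Put $F=(W'W+\lambda I)^{-1}W'=W'(WW'+\lambda I)^{-1}$ and $Q=\lambda(WW'+\lambda I)^{-1}$. The minimizer is
$$h=F(t-ab),\qquad a=\frac{b'Qt+\lambda(1-K/\|z\|^2)}{b'Qb+1+\lambda/\|z\|^2}.$$

Define $F_0$ and $Q_0$ from $W_0$ in the same way. We use two consequences of the Bai–Yin and Marchenko–Pastur theorems for $\psi\ne1$ (Bai and Silverstein, 2010). With probability tending to one, all $\min(N,K-1)$ singular values of $Z$ are of order $\sqrt K$. The sum of their inverse squares tends to $(1\wedge\psi)/|1-\psi|$. The first fact gives
$$\|F_0\|\asymp\frac{\sqrt K}{K+\lambda},\qquad\frac{\operatorname{tr}Q_0}N\asymp\|Q_0\|\ge\frac{c\lambda}{K+\lambda}.$$
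Using the smaller of the two Gram matrices in the formula for $F$ gives $\|F-F_0\|=o_P(\|F_0\|)$. Also $WW'+\lambda I=D(W_0W_0'+\lambda D^{-2})D$, and the middle factor is within a factor $1+o_P(1)$ of $W_0W_0'+\lambda I$ in the semidefinite order. So $\|Q-Q_0\|=o_P(\|Q_0\|)$.

The laws of $Q_0$ and $F_0'F_0$ are invariant under orthogonal conjugation, and both matrices are independent of $b$. So, for either matrix $A$ and for $x,\tilde x\in\{b,t\}$,
$$x'A\tilde x=N^{-1}\operatorname{tr}(A)\,x'\tilde x+O_P(N^{-1/2}\|A\|\|x\|\|\tilde x\|).$$
It follows that $b'Qb\asymp K\|Q_0\|$ and $b'Qt=o_P(K^{3/2}\|Q_0\|)$. Therefore
$$a=o_P(\sqrt K)+O_P(1+\lambda/K).$$
In both cases of the theorem, this gives $a=o_P(K)$ and $\|aFb\|=o_P(\sqrt K)$. Consequently,
$$\|h\|^2/K=2p(1-p)\|F_0\|_F^2+o_P(1).$$
The quantity $\|F_0\|_F^2$ tends to $\gamma^{-2}(1\wedge\psi)/|1-\psi|$ if $\lambda=o(K)$, and to zero if $\lambda/K\to\infty$.

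Finally,
$$L(\hat w_\lambda)=\big\|Pe-(K+a)z/\|z\|^2\big\|^2+\|h\|^2-2e'h.$$
Since $\|Pe\|^2/K\to1$, $e'z/K\to1$ and $\|z\|^2/K\to1+\rho$, the first term is $K\rho/(1+\rho)+o_P(K)$. Given $z$, the law of $h$ is rotation invariant in $z^\perp$, so $e'h=o_P(K)$. Both limits follow. ∎
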